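# Sharp Communication Limits of Two Adaptive Stopping Rules for Test-Time Collaborative Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In test-time collaborative classification, networked agents average their local scores to infer a common label. Hu, Kayaalp, and Sayed proposed two rules for suppressing broadcasts during this averaging, a $\Delta$-trigger and a label-stability rule, and their experiments generally favored the second. We determine how much these rules can save for independent binary scores and uniform averaging. Let the target error be $e^{-m}$, where $m$ ranges from a large constant up to a fixed fraction of the centralized exponent. On a $d$-dimensional torus, the best $\Delta$-trigger needs $\Theta(m^{8/(d(d+4))})$ expected broadcasts per agent. The best label-stability rule needs $\Theta(m^{2/d})$, as does a fixed number of rounds. The experimental ranking is therefore reversed on large tori at high reliability. On bounded-degree regular expanders, the $\Delta$-trigger needs $\Theta(\log\log m)$ broadcasts and a fixed budget needs $\Theta(\log m)$. The proofs use two deterministic guarantees for the $\Delta$-trigger that hold for arbitrary bounded scores and positive self-weights: an error bound valid at all late rounds and, for symmetric policies, a per-agent transmission bound independent of network size and spectral gap.

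## I. Introduction

Agents that were trained separately can still cooperate when they predict. In the framework of Hu, Kayaalp, and Sayed [1], each agent turns its view of a testing example into a score, and the network runs the DeGroot recursion [2] on these scores. The guarantees in [1] assume that every agent transmits in every round.

Many of these transmissions change little. For this reason, [1, Sec. IV-C] also introduces two adaptive rules. Under the *$\Delta$-trigger*, an agent transmits only when its statistic has moved by more than a threshold. Under *label stability*, it stays silent while its predicted label is both persistent and confident. The rules are compared in a twelve-agent experiment, where label stability generally gives the better tradeoff. Their theoretical analysis is left open.

That analysis faces two obstacles. First, a silent agent discards its newly computed statistic, so the network average is not conserved and errors may accumulate indefinitely. Second, the expected cost is determined by typical inputs, whereas a small error probability is determined by rare ones.

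### A. Our work

We ask how many broadcasts per agent each rule needs to reach error $e^{-m}$ when its parameters and horizon are tuned optimally. Our contributions are as follows.

(i) We show that, on any strongly connected network with positive self-weights, the $\Delta$-trigger with threshold $\varepsilon$ inherits the margin-error bound of order $1/\varepsilon$ full rounds, up to a factor $O(1/\varepsilon)$. It keeps this guarantee at all later times.

(ii) For symmetric policies, we show that the $\Delta$-trigger makes $O(1/\varepsilon)$ broadcasts per agent on every bounded input. The constant depends only on the smallest self-weight, and the order is tight.

(iii) For independent binary scores and uniform averaging, we prove the matching upper and lower bounds in Table I. On tori, the lower bound for label stability covers every patience, confidence threshold, and horizon.

**Table I.** Order of the least expected number of broadcasts per agent for error $e^{-m}$.

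| Network | Fixed budget | Label stability | $\Delta$-trigger |
|---|---|---|---|
| Ring | $m^2$ | $m^2$ | $m^{8/5}$ |
| Planar torus | $m$ | $m$ | $m^{2/3}$ |
| $d$-dimensional torus | $m^{2/d}$ | $m^{2/d}$ | $m^{8/(d(d+4))}$ |
| Regular expander | $\log m$ | $\log m$ (†) | $\log\log m$ |

(†) This lower bound is proved only for the clustered expanders and thresholds specified in Theorem 4.

### B. Related Literature

*1) Event-triggered consensus:* Transmitting after a sufficiently large change is the send-on-delta principle [3]. Its use in consensus is surveyed in [4], and local silencing rules for gossip appear in [5]. For an average-preserving protocol with a constant threshold, [6] proves convergence to a ball whose radius depends on network size and spectral gap. Treating stale messages as bounded perturbations is standard, and [7] is a recent example. We use this device over an initial period, but it gives no uniform-in-time bound for the recursion of [1].

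*2) Event-triggered versus periodic communication:* Event triggering improves on periodic sampling by a constant factor for a noisy integrator [8], but it can be inferior in large multi-agent systems [9]. These comparisons concern mean-square control costs. We are not aware of earlier sharp error–cost tradeoffs for either rule of [1].

*3) Nonlinear opinion dynamics:* Energy functions have been used to count opinion changes in majority dynamics [10] and to prove robust learning for a discretized DeGroot rule [11]. Our energy argument follows this tradition. Comparison with barrier functions is likewise classical. The observation specific to our setting is that a positive self-weight lets functions with a small defect in superharmonicity serve as permanent barriers.

**Notation:** Inequalities between vectors hold entrywise, and $a_+=\max(a,0)$. For $x,x'\in\mathbb R^K$, we set $\langle x,x'\rangle=K^{-1}\sum_kx_kx'_k$ and $\|x\|^2=\langle x,x\rangle$. The function $\operatorname{sgn}$ takes values $\pm1$, with any fixed convention at zero. Positive constants $c,C$ may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

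## II. Problem Formulation

### A. The Prediction Phase

There are $K$ agents and a uniformly distributed label $\gamma\in\{\pm1\}$. Agent $k$ holds a bounded score, normalized so that $\xi_k\in[-1,1]$. Let $A=[a_{\ell k}]$ be the left-stochastic combination matrix, and put $W=A^\top$ and $G=I-W$. Without stopping, the statistics after $s$ rounds are $\lambda(s)=W^s\xi$.

**Assumption 1 (Connectivity and self-weights).** The graph of $A$ is strongly connected, and $a_{kk}\ge\alpha$ for all $k$, where $0<\alpha<1$.

We write $\pi$ for the Perron vector, so that $\pi^\top W=\pi^\top$, and $\pi(S)=\sum_{k\in S}\pi_k$.

### B. The Stopping Rules

Let $y_k(s)$ be the last value sent by agent $k$ up to round $s$, and let $z_k(s)$ be its candidate statistic. Starting from $y(0)=z(0)=\xi$, the protocol of [1] is
$$
z(s)=Wy(s-1),\qquad
y_k(s)=\begin{cases}z_k(s),&\text{if $k$ broadcasts in round $s$},\\ y_k(s-1),&\text{otherwise.}\end{cases}\tag{1}
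$$
All values remain in $[-1,1]$. We compare three rules.

- **Fixed budget.** Every agent broadcasts in every round.
- **$\Delta$-trigger**, with threshold $\varepsilon>0$. Agent $k$ broadcasts exactly when $|z_k(s)-y_k(s-1)|>\varepsilon$.
- **Label stability**, with integer patience $L\ge1$ and threshold $\tau\ge0$. Agent $k$ is silent exactly when $s\ge L$, $|z_k(s)|\ge\tau$, and $\operatorname{sgn}z_k(s-L)=\dots=\operatorname{sgn}z_k(s)$.

At a horizon $t\ge1$, agent $k$ predicts $\operatorname{sgn}z_k(t)$. Let $N(t)$ be the total number of broadcasts up to round $t$, including the initial ones, divided by $K$. The error and cost are
$$
P_e=\frac1K\sum_k\mathbb P\big(\operatorname{sgn}z_k(t)\ne\gamma\big),\qquad B=\mathbb E N(t).
$$
On a $D$-regular graph, the expected number of transmissions over directed links is $KDB$.

### C. The Benchmark

The sharp tradeoffs are stated for the following model.

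**Assumption 2 (Independent binary scores).** Given $\gamma$, the scores $\xi_k\in\{\pm1\}$ are independent, with $\mathbb P(\xi_k=\gamma\mid\gamma)=(1+\delta)/2$ for a fixed $\delta\in(0,1)$. The graph is undirected, connected, and $D$-regular. Each agent gives weight $\alpha=1/(D+1)$ to itself and to each neighbor.

These scores are centered and proportional to the exact log-likelihood ratios, so no loss can be attributed to training. The best centralized classifier has error $e^{-JK+o(K)}$, where $J=-\frac12\log(1-\delta^2)$ is the Chernoff information. We fix any $\kappa\in(0,J)$ and consider targets $e^{-m}$ with $m\le\kappa K$.

For the three rules, let $B_{\rm fix}(m)$, $B_\Delta(m)$, and $B_{\rm LS}(m)$ be the infimum of $B$ over all horizons and parameters that achieve $P_e\le e^{-m}$. These choices may depend on $m$, $\delta$, and the graph.

## III. Performance Guarantees and Limits

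We first give two deterministic results for the $\Delta$-trigger. We then derive the tradeoffs on tori and expanders.

### A. Classification Guarantee at All Late Rounds

**Theorem 1 (Time-uniform classification guarantee).** *Suppose Assumption 1 holds. Let $\theta\in(0,1]$ and let the integer $T\ge1$ satisfy $\varepsilon T\le\theta$. For every $\xi\in[-1,1]^K$ and either label $\gamma$, the $\Delta$-trigger satisfies*
$$
\pi\{k:\gamma z_k(t)\le0\text{ for some }t>T\}\le\frac{4}{\alpha\varepsilon\theta}\,\pi\{k:\gamma\lambda_k(T)<2\theta\}.\tag{2}
$$

*Proof:* See Appendix A.

Taking expectations converts any margin bound for $T$ rounds of linear averaging into a guarantee for the triggered protocol. Neither independence nor symmetry is required. In particular, the concentration argument behind [1, Thm. 2], which allows dependent views, applies to the right-hand side whenever its residual margin exceeds $2\theta$.

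### B. Number of Transmissions

For symmetric $A$, define the disagreement energy $\mathcal E(x)=\langle x,Gx\rangle$.

**Theorem 2 (Transmission bounds).** *Suppose Assumption 1 holds and $A$ is symmetric. For every $\xi\in[-1,1]^K$, integer $n\ge1$, and $h>0$, the $\Delta$-trigger satisfies*
$$
N(\infty)\le1+\frac{2n}{\alpha^2}+\frac{\mathcal E(\lambda(n))}{\alpha\varepsilon^2},\tag{3}
$$
$$
N(n)\ge\frac1K\#\big\{(k,s):1\le s\le n,\ |\lambda_k(s)-\lambda_k(s-1)|\ge h\varepsilon\big\}-\frac{n}{\alpha^2h^2}.\tag{4}
$$
*In particular, $N(\infty)\le6/(\alpha^2\varepsilon)$ when $\varepsilon\le1$.*

*Proof:* See Appendix B.

The order $1/\varepsilon$ cannot be improved. On a large ring with weights $1/3$, let $\xi$ be the slowest nonconstant cosine mode of unit amplitude. Then $G\xi=\nu\xi$ with $\nu\asymp K^{-2}$. Since $\|\xi\|^2=1/2$, at least a third of the agents have $|\xi_k|\ge1/2$. Their linear increments are at least $\nu/4$ for $s\le n=\lfloor1/(2\nu)\rfloor$. With $\varepsilon=\nu/24$ and $h=6$, (4) gives $N(n)\ge n/12\asymp1/\varepsilon$.

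### C. Rings and Grids

**Theorem 3 (Sharp tradeoffs on tori).** *Suppose Assumption 2 holds on the nearest-neighbor torus $(\mathbb Z/M\mathbb Z)^d$, with $K=M^d$. For $m_0\le m\le\kappa K$,*
$$
B_\Delta(m)\asymp m^{\frac{8}{d(d+4)}},\qquad B_{\rm LS}(m)\asymp B_{\rm fix}(m)\asymp m^{2/d}.
$$
*Here $m_0$ and the implied constants depend only on $d$, $\delta$, and $\kappa$.*

*Proof:* See Appendix D.

We discuss the mechanisms behind this result.

*1) Origin of the saving:* To reach error $e^{-m}$, the network must correct clusters of about $m$ wrong scores. This takes $T\asymp m^{2/d}$ rounds and a threshold $\varepsilon\lesssim1/T$. On a typical input, however, the linear increments have size $s^{-1-d/4}$. They fall below $1/T$ after about $T^{4/(d+4)}$ rounds. Thus the trigger pays for the full $T$ rounds only around rare clusters.

*2) The limitation of label stability:* The interior of a wrong cluster is confident and has a stable label. Unless $\tau$ is close to one or larger, a cluster of radius $C\sqrt L$ develops a core that stays silent and wrong forever. For the remaining thresholds, a constant fraction of the agents never stop transmitting.

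*3) Approaching the centralized exponent:* On a planar torus, retaining any fixed fraction $\kappa/J<1$ of the centralized exponent costs $\Theta(K^{2/3})$ broadcasts per agent with the $\Delta$-trigger. It costs $\Theta(K)$ with either of the other rules.

### D. Expanders

**Theorem 4 (Sharp tradeoffs on expanders).** *Suppose Assumption 2 holds with $D\ge3$, and every nontrivial eigenvalue of $A$ has modulus at most $\sigma\in(0,1)$. For $m_0\le m\le\kappa K$,*
$$
B_\Delta(m)\asymp\log\log m,\qquad B_{\rm fix}(m)\asymp\log m.
$$
*If, in addition, every agent belongs to a clique of $D$ agents and label stability is restricted to $\tau\le(D-1)/(D+1)$, then its least cost is $\asymp\log m$. Here $m_0$ and the implied constants depend only on $D$, $\sigma$, $\delta$, and $\kappa$.*

*Proof:* See Appendix E.

Expanders with the clique property are obtained by replacing each vertex of a $D$-regular expander with a $D$-clique. This is an instance of the replacement product [12].

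On expanders, and on tori with $d\ge5$, the $\Delta$-trigger is asymptotically cheaper than *every* protocol in which all agents broadcast in each of a fixed number of rounds. Indeed, a decision based on $n$ scores errs with probability at least $((1-\delta)/2)^n$. Information travels one edge per round, so such a protocol needs $\Omega(\log m)$ or $\Omega(m^{1/d})$ rounds, respectively.

## IV. Concluding Remarks

For independent binary scores, the $\Delta$-trigger reduces the cost of reliable prediction polynomially on tori and exponentially on expanders, and the orders obtained cannot be improved by tuning. On tori, label stability saves at most a constant factor. These are statements about large networks and small errors, so they do not contradict the twelve-agent experiment in [1].

The lower bounds concern the specified rules. Protocols that route partial sums along a spanning tree, for example, can use fewer messages. The optimal cost of time-varying thresholds, and of label stability on general expanders, remains open.

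## Appendix A: Time-Uniform Classification Guarantee

We begin with the comparison principle used for both the upper and the lower bounds.

**Lemma 1 (Permanent barriers).** *Consider the $\Delta$-trigger under Assumption 1. If $Wu\le u+\alpha\varepsilon$ and $y(s_0)\le u$, then $y(s)\le u$ for all $s\ge s_0$. Likewise, if $Wu\ge u-\alpha\varepsilon$ and $y(s_0)\ge u$, then $y(s)\ge u$ for all $s\ge s_0$.*

*Proof:* Suppose $y(s-1)\le u$. Only an upward move can violate the bound. In that case, $z=y_k(s)>y_k(s-1)+\varepsilon$. Since $u-y(s-1)\ge0$ and $W_{kk}\ge\alpha$,
$$
z\le(Wu)_k-\alpha\big(u_k-y_k(s-1)\big)\le u_k+\alpha\varepsilon-\alpha(u_k-z+\varepsilon).
$$
Thus $(1-\alpha)z\le(1-\alpha)u_k$, and induction proves the first claim. Negating all values proves the second. ∎

*Proof of Theorem 1:* By sign symmetry, take $\gamma=+1$. Put $e(s)=y(s)-z(s)$ and $r(s)=y(s)-\lambda(s)$. Then
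$$
r(s)=Wr(s-1)+e(s),\qquad r(0)=0,\qquad|e_k(s)|\le\varepsilon.\tag{5}
$$
Hence $|r_k(T)|\le\varepsilon T\le\theta$. The deficit $b=(\theta-y(T))_+$ therefore satisfies $b_k\le2\cdot\mathbf 1[\lambda_k(T)<2\theta]$.

Set $\eta=\alpha\varepsilon/2$ and define
$$
w=\sum_{j\ge0}(1-\eta)^jW^jb,\qquad v=\min(w,2).
$$
Then $v\ge b$. We claim that $Wv\le v+\alpha\varepsilon$. This is immediate where $w_k\ge2$. Elsewhere,
$$
v_k=w_k\ge(1-\eta)(Ww)_k\ge(1-\eta)(Wv)_k\ge(Wv)_k-2\eta.
$$
Lemma 1 now applies to the lower barrier $\theta-v\le y(T)$. It gives $z(t)\ge\theta-Ww$ for every $t>T$.

Every agent counted on the left of (2) thus has $(Ww)_k\ge\theta$. The total Perron weight of these agents is at most $\pi^\top Ww/\theta=\pi^\top b/(\eta\theta)$, which proves (2). ∎

## Appendix B: Number of Transmissions

For symmetric $A$, the matrix $(W-\alpha I)/(1-\alpha)$ is symmetric and stochastic. Every eigenvalue $\nu$ of $G$ therefore satisfies
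$$
0\le\nu\le2(1-\alpha),\qquad|1-\nu|\le1-\alpha\nu\le e^{-\alpha\nu}.\tag{6}
$$
Expanding the quadratic form gives, for all vectors $x,g$,
$$
\mathcal E(x-g)\le\mathcal E(x)-2\langle Gx-g,g\rangle-2\alpha\|g\|^2.\tag{7}
$$

*Dissipation.* Take $x=y(s-1)$ and $g=y(s-1)-y(s)$. Each $g_k$ is either $0$ or $(Gx)_k$, so the inner product vanishes. Consequently, under *any* broadcast schedule in (1),
$$
\sum_{s>n}\|y(s)-y(s-1)\|^2\le\frac{\mathcal E(y(n))}{2\alpha}.\tag{8}
$$

*Deviation from linear averaging.* For the $\Delta$-trigger, take $x=r(s-1)$ and $g=r(s-1)-r(s)$. By (5), $Gx-g=e(s)$. Moreover, $-2\langle e(s),g\rangle\le\alpha\|g\|^2+\varepsilon^2/\alpha$. Summing (7) gives
$$
\mathcal E(r(n))+\alpha\sum_{s=1}^n\|r(s)-r(s-1)\|^2\le\frac{n\varepsilon^2}{\alpha}.\tag{9}
$$

*Proof of Theorem 2:* Each triggered broadcast changes a coordinate by more than $\varepsilon$. By (8),
$$
N(\infty)\le1+n+\frac{\mathcal E(y(n))}{2\alpha\varepsilon^2}.
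$$
Using $\mathcal E(y(n))\le2\mathcal E(\lambda(n))+2\mathcal E(r(n))$ and (9) proves (3).

If $k$ is silent in round $s$, then $|r_k(s)-r_k(s-1)|=|\lambda_k(s)-\lambda_k(s-1)|$. By (9), at most $Kn/(\alpha h)^2$ of the pairs counted in (4) can be silent. This proves (4).

Finally, (6) gives $\mathcal E(\lambda(n))\le\sup_{\nu\ge0}\nu e^{-2\alpha n\nu}\le1/(2\alpha n)$. Taking $n=\lceil1/\varepsilon\rceil$ in (3) proves the last claim. ∎

## Appendix C: Auxiliary Results for the Benchmark

From now on, Assumption 2 holds, so $\pi$ is uniform. We condition on $\gamma=+1$. The other label is treated by reversing signs, as no argument depends on the tie convention. Since $K\ge m/\kappa$, increasing $m_0$ also makes $K$ large.

**Lemma 2 (Attaining the target).** *There are $\theta\in(0,1]$ and $\zeta>0$, depending only on $\delta$ and $\kappa$, with the following property. Suppose $m\le\kappa K$, $T\ge1$, and every entry of $W^T$ is at most $1/K+\zeta/m$. Then the fixed budget with horizon $T$ has $P_e\le e^{-m}$. At every horizon $t>T$, the $\Delta$-trigger with $\varepsilon=\theta/T$ has*
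$$
P_e\le\frac{4T}{\alpha\theta^2}\,e^{-(1+\zeta)m}.
$$

*Proof:* Let $\omega=\frac12\log\frac{1+\delta}{1-\delta}$, so that $\mathbb Ee^{-\omega\xi_k}=e^{-J}$. Jensen's inequality gives $\mathbb Ee^{-a\omega\xi_k}\le e^{-aJ}$ for $a\in[0,1]$. The weights defining $\lambda_k(T)$ sum to one and are at most $\bar w=(\kappa+\zeta)/m$. Markov's inequality for $e^{-\omega\lambda_k(T)/\bar w}$ yields
$$
\mathbb P(\lambda_k(T)\le2\theta)\le e^{-(J-2\theta\omega)/\bar w}.
$$
Since $\kappa<J$, we can choose $\theta,\zeta$ with $J-2\theta\omega\ge(\kappa+\zeta)(1+\zeta)$. This proves the first claim, and Theorem 1 gives the second. ∎

**Lemma 3 (Forced broadcasts).** *Let $V=1-\delta^2$ and $n\le t$. Suppose that*
$$
\sum_\ell[W^{s-1}G]_{k\ell}^2\ge\frac{112\,\varepsilon^2}{\alpha^2V^2}\qquad\text{for all $k$ and $1\le s\le n$}.
$$
*Then the $\Delta$-trigger with horizon $t$ has $B\ge Vn/56$.*

*Proof:* The rows of $W^{s-1}G$ sum to zero. Hence $X=\lambda_k(s-1)-\lambda_k(s)$ is a weighted sum of the independent variables $\xi_\ell-\delta$. These have mean zero, variance $V$, and fourth moment at most $4V$. Thus $\mathbb EX^4\le(7/V)(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\mathbb EX^2/2)\ge V/28$.

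For $h^2=56/(\alpha^2V)$, the hypothesis implies $\mathbb EX^2\ge2h^2\varepsilon^2$. Taking expectations in (4) gives $B\ge Vn/28-Vn/56$. ∎

**Lemma 4 (Frozen core).** *Consider label stability. Let $S$ be a set of agents, and let $u$ satisfy $Wu\le u$ outside $S$ and $Wu\le-\tau'$ on $S$, where $\tau'\ge\tau$ and $\tau'>0$. Suppose $y(L-1)\le u$, and $z_k(s)<0$ for all $k\in S$ and $0\le s<L$. Then $z_k(s)<0$ for all $k\in S$ and all $s$.*

*Proof:* Proceed by induction on $s\ge L$. If $y(s-1)\le u$, then $z(s)\le Wu$. Every agent in $S$ is therefore confident and has had a negative label throughout, so it stays silent. Outside $S$, both $z_k(s)$ and $y_k(s-1)$ are at most $u_k$. Hence $y(s)\le u$. ∎

Our lower bounds also use the following fact.

**Lemma 5 (Wrong clusters).** *Suppose that, for each $k$, there is a set of at most $n$ agents such that $z_k(t)<0$ whenever all their scores are $-1$. Then $P_e\le e^{-m}$ requires $m\le n\log\frac2{1-\delta}$.*

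*Proof:* Each such event has probability at least $((1-\delta)/2)^n$. ∎

## Appendix D: Rings and Grids

This appendix proves Theorem 3. Here $\alpha=1/(2d+1)$.

### 1. Spectral Estimates

The Fourier modes $j\in\mathbb Z^d\cap(-M/2,M/2]^d$ diagonalize $G$, with eigenvalues $\nu_j\asymp|j|^2/M^2$. At most $(3\rho)^d$ nonzero lattice points have norm at most $\rho$. It follows that
$$
\frac1K\sum_{j\ne0}e^{-\alpha n\nu_j}\le Cn^{-d/2},\qquad n\ge1.
$$
Together with (6) and $\nu e^{-\alpha n\nu}\le1/(\alpha n)$, this gives
$$
\max_{k,\ell}[W^n]_{k\ell}\le\frac1K+Cn^{-d/2},\tag{10}
$$
$$
\mathbb E\,\mathcal E(\lambda(n))=\frac VK\sum_j\nu_j(1-\nu_j)^{2n}\le Cn^{-1-d/2}.\tag{11}
$$
For $C\le n\le M^2$ and $1\le s\le n$, we also have
$$
\sum_\ell[W^{s-1}G]_{k\ell}^2=\frac1K\sum_j\nu_j^2(1-\nu_j)^{2s-2}\ge c\,n^{-(d+4)/2}.\tag{12}
$$
To see this, retain the modes with all coordinates in $[M/\sqrt n,3M/\sqrt n]$. There are at least $Kn^{-d/2}$ of them, and each has $\nu_j\asymp1/n$ and $\nu_j\le1/2$.

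### 2. Upper Bounds

By (10), Lemma 2 applies with $T=\lceil Cm^{2/d}\rceil$. Thus $B_{\rm fix}(m)\le T+1$. Label stability with $L=T+1$ runs identically up to that horizon, so $B_{\rm LS}(m)\le T+1$.

For large $m_0$, the $\Delta$-trigger with $\varepsilon=\theta/T$ has error at most $e^{-m}$ at every horizon $t>T$. Taking $n=\lceil\varepsilon^{-4/(d+4)}\rceil$ in (3) and using (11), its cost satisfies
$$
B\le C\big(n+\varepsilon^{-2}n^{-1-d/2}\big)\le Cn\le Cm^{8/(d(d+4))}.
$$

### 3. A Lower Bound on the Horizon

Place the agent of interest at the origin, and let $|x|$ be the Euclidean distance to it on the torus. For nondecreasing $\varphi$, the value of $W\varphi(|\cdot|)$ at $x$ is at most the corresponding average on $\mathbb Z^d$ at a shortest lift of $x$. In particular,
$$
W|\cdot|^2\le|\cdot|^2+1.\tag{13}
$$
Let $F_\rho$ be the event that $\xi_x=-1$ for all $|x|\le\rho$. It involves at most $(2\rho+1)^d$ agents. On $F_\rho$, induction using (1) and (13) shows that every broadcast schedule satisfies
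$$
\max\{y_x(s),z_x(s)\}\le-1+\frac{2(|x|^2+s)}{\rho^2}.\tag{14}
$$
Taking $\rho=2\sqrt t$ makes $z_0(t)$ negative. By Lemma 5, any schedule with $P_e\le e^{-m}$ has
$$
t\ge c\,m^{2/d}.\tag{15}
$$
This proves the lower bound for the fixed budget.

### 4. Lower Bound for the $\Delta$-Trigger

Suppose $P_e\le e^{-m}$. Put $\varepsilon'=\min(\varepsilon,1)$ and $u_x=-1+\alpha\varepsilon'|x|^2$. By (13), $Wu\le u+\alpha\varepsilon'$. On $F_\rho$ with $\rho^2=2/(\alpha\varepsilon')$, we have $\xi\le u$. Lemma 1 then gives $z_0(t)\le(Wu)_0\le-1+\alpha<0$ at every horizon.

Lemma 5 implies $\varepsilon'\le Cm^{-2/d}$. For large $m_0$, this forces $\varepsilon=\varepsilon'\le Cm^{-2/d}$.

Let $n=\lfloor c_1m^{8/(d(d+4))}\rfloor$, with $c_1>0$ to be chosen. Since $8/(d(d+4))<2/d$, (15) and $m\le\kappa M^d$ give $C\le n\le\min(t,M^2)$ once $m_0$ is large. The right-hand side of (12) is at least $c\,c_1^{-(d+4)/2}m^{-4/d}$. For a sufficiently small constant $c_1$, this meets the hypothesis of Lemma 3. Therefore $B\ge c\,m^{8/(d(d+4))}$.

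### 5. Lower Bound for Label Stability

Suppose $P_e\le e^{-m}$. By (15), it suffices to prove either $B\ge ct$ or $B\ge cm^{2/d}$. All agents broadcast before round $L$, so
$$
y(L-1)=\lambda(L-1),\qquad B\ge\min(L,t).\tag{16}
$$
A change of label forces a broadcast, so $\operatorname{sgn}y_k(s)=\operatorname{sgn}z_k(s)$ at all times. This has the following consequence.

(★) If $k$ broadcasts in a round $s\ge L$ and $|y_k(s)|\ge\tau$, then $y_k(s')y_k(s)\le0$ for some $s'\in[s-L,s-1]$.

Let $L_0\ge2$ be the constant chosen in Case 1, and put
$$
\tau_1=\max\{(3+\delta)/4,\ 1-\alpha^{L_0}\}<1.
$$

**Case 1: $\tau>\tau_1$ and $L\ge L_0$.** We use only $\tau\ge(3+\delta)/4$ here, so the choice of $L_0$ is not circular. Let $g=(1-\delta)/4$. Call agent $k$ *steady* if
$$
|\lambda_k(L-1)|\le\frac{1+\delta}2\qquad\text{and}\qquad\sum_{s\ge L}\big(y_k(s)-y_k(s-1)\big)^2<\frac{g^2}L.
$$
A steady agent has $|y_k(s)|<\tau$ for every $s\ge L-1$. Otherwise, the first violation is a broadcast at some $s\ge L$. Take $s'$ from (★), and let $s''=\max(s',L-1)$. If $s''=s'$, then $|y_k(s)-y_k(s'')|\ge\tau\ge g$. If $s''=L-1$, this difference is at least $\tau-(1+\delta)/2\ge g$. Since $s-s''\le L$, Cauchy–Schwarz contradicts steadiness.

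By Chebyshev's inequality and (10), the first steadiness condition fails with probability at most $C(K^{-1}+L^{-d/2})$. By (8), (11), and (16), the expected fraction of agents failing the second is at most
$$
\frac{L}{2\alpha g^2}\,\mathbb E\,\mathcal E(\lambda(L-1))\le CL^{-d/2}.
$$
Choose $L_0$ and $m_0$ so that these two bounds sum to at most $\alpha/2$.

Each agent lies in $1/\alpha$ closed neighborhoods. In expectation, at least half the agents therefore have an entirely steady closed neighborhood. Such an agent has $|z_k(s)|<\tau$ for all $s\ge L$, so it broadcasts in every round. Hence $B\ge t/2$.

**Case 2: $\tau>\tau_1$ and $L<L_0$.** Here $\tau>1-\alpha^L$. The self-weight ensures that, for both signs and every agent,
$$
1\pm y_\ell(s)\ge\alpha\big(1\pm y_\ell(s-1)\big).\tag{17}
$$
By (★) and (17), no value of modulus at least $\tau$ is broadcast in any round $s\ge L$.

With probability at least $c$, agent $k$ has score $-1$ and its $2d$ neighbors have score $+1$. On this event, every $\ell$ in the closed neighborhood of $k$ has $|z_\ell(1)|\le1-2\alpha<\tau$ and broadcasts in round one. By (17), $|y_\ell(s)|\le1-\alpha^s<\tau$ for $1\le s\le L$. The preceding paragraph extends $|y_\ell(s)|<\tau$ to all later rounds. Thus $k$ broadcasts in every round, and $B\ge ct$.

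**Case 3: $\tau\le\tau_1$.** The continuous Laplacian of $|x|^{-d}$ is $2d|x|^{-d-2}$. By Taylor expansion, its discrete Laplacian on $\mathbb Z^d$ differs from this by $O(|x|^{-d-4})$. The discrete Laplacian is therefore nonnegative for $|x|\ge R_0$, where $R_0$ depends only on $d$.

Put $\eta=(1-\tau_1)/2$ and $R=\max(R_0,8d/\eta)$, and define
$$
u_x=\min\left\{1,\ -1+\eta+4\left[1-\left(\frac{R}{\max(R,|x|)}\right)^d\right]\right\},\qquad S=\{x:|x|\le R+1\}.
$$
Outside $S$, all neighbors have norm greater than $R$. A minimum of superharmonic functions is superharmonic, so the lifting observation before (13) gives $Wu\le u$ there. On $S$, all neighbors have norm at most $R+2$, whence
$$
Wu\le-1+\eta+8d/R\le-\tau_1.
$$
Moreover, $u\ge-1+\eta$ everywhere, and $u_x=1$ for $|x|\ge2R$.

Take $\rho^2=2(4R^2+L)/\eta$. On $F_\rho$, (14) gives $y_x(s),z_x(s)\le-1+\eta$ whenever $|x|\le2R$ and $s<L$. All hypotheses of Lemma 4 now hold with $\tau'=\tau_1$, so $z_0(t)<0$ at every horizon. Since $\rho\le C\sqrt L$, Lemma 5 yields $L\ge cm^{2/d}$. By (15) and (16), $B\ge cm^{2/d}$.

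The three cases cover all $(L,\tau)$, which completes the proof of Theorem 3. ∎

## Appendix E: Expanders

This appendix proves Theorem 4. A graph ball of radius $\rho$ contains at most $D^{\rho+1}$ agents.

*Upper bounds.* The spectral hypothesis gives
$$
[W^T]_{k\ell}\le1/K+\sigma^T,\qquad\mathcal E(\lambda(n))\le2\sigma^{2n}.
$$
Lemma 2 therefore applies with $T=\lceil C\log m\rceil$. The fixed budget, and label stability with $L=T+1$, reach the target at cost $T+1$. For large $m_0$, the $\Delta$-trigger with $\varepsilon=\theta/T$ also reaches it. Taking $n=\lceil\log(1/\varepsilon)/\log(1/\sigma)\rceil$ in (3) bounds its cost by $C\log\log m$.

*Lower bound on the horizon.* Under any schedule, $z_k(t)=-1$ if all scores within distance $t$ of $k$ are $-1$. Lemma 5 gives $t\ge c\log m$, which settles the fixed budget.

*Lower bound for the $\Delta$-trigger.* Put $\varepsilon'=\min(\varepsilon,1)$ and $u_\ell=-1+\alpha\varepsilon'\operatorname{dist}(k,\ell)$. Then $Wu\le u+\alpha\varepsilon'$. If all scores within distance $2/(\alpha\varepsilon')$ of $k$ are $-1$, then $\xi\le u$, and Lemma 1 gives $z_k(t)\le-1+\alpha<0$. For large $m_0$, Lemma 5 consequently forces $\varepsilon\le C/\log m$.

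Let $n=\lfloor\log\log m/(2\log(1/\alpha))\rfloor$. For large $m_0$, we have $n\le t$ and $D^{n+1}<K$. Thus, for each $k$ and $1\le s\le n$, some agent $\ell$ is at distance exactly $s$ from $k$. For that agent,
$$
[W^{s-1}G]_{k\ell}^2=[W^s]_{k\ell}^2\ge\alpha^{2n}\ge\frac1{\log m}.
$$
Since $\varepsilon^2\le C/(\log m)^2$, Lemma 3 applies for large $m_0$ and gives $B\ge c\log\log m$.

*Lower bound for label stability.* Let $S$ be a $D$-clique containing $k$. Put $u=-1$ on $S$ and $u=1$ elsewhere. Each member of $S$ has exactly one neighbor outside $S$. Hence $Wu=-(D-1)/(D+1)$ on $S$, while $Wu\le u$ outside $S$.

If all scores within distance $L$ of $k$ are $-1$, then $y(s)=z(s)=-1$ on $S$ for all $s<L$. For $\tau\le(D-1)/(D+1)$, Lemma 4 keeps $k$ wrong at every horizon. Lemma 5 gives $L\ge c\log m$, and therefore $B\ge\min(L,t)\ge c\log m$. ∎
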